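# The Space Complexity of Hard-Horizon PAC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted Markov Decision Process with $S$ states and $A$ actions can be PAC-learned in $\tilde O(SA)$ bits, far fewer than a model requires. We prove that this fails for a hard horizon $H$, even though transitions and rewards do not depend on time. Let rewards lie in $[0,1]$ and let $\epsilon$ be the accuracy required of the $H$-step return. For large $S$, $2\le A\le S$, $H\ge SA$ and $\epsilon\le1$, every PAC learner needs $\Omega(S^2A)$ bits. If $k=H/\max\{\epsilon,1\}$ is large, $A\ge2$ and $S\ge\min\{H,k^2\}$, it needs $\Omega(Sk)$ bits. We match the second bound, up to a factor of $A$ and logarithms, with a randomized algorithm that uses $\tilde O(SAk)$ bits. It learns from a single thread of experience, without resets, and is $\epsilon$-optimal on all but polynomially many timesteps. The polynomial has high degree.

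## 1. Introduction

Strehl, Li, Wiewiora, Langford and Littman (2006) call a learner *model free* if its space complexity is always $o(S^2A)$. They prove that one such learner, Delayed Q-learning, is PAC in discounted MDPs. They also report a variant for an undiscounted hard horizon $H$, with sample complexity linear in $SA$, but give no space bound for it. This paper asks how little space a hard-horizon learner can use.

There are two standard designs. One keeps a Q-table for each number of remaining steps, which takes $SAH$ numbers. The other keeps a model, which takes $S^2A$ numbers. Neither is model free when $H\ge S$. Because the environment is the same at every step, one might hope for a third design with $\tilde O(SA)$ space.

Theorem 1 rules this out. With space counted in bits, **no model-free algorithm is PAC for hard horizons**, however much experience and computation it is allowed. Counting words of logarithmic length weakens the bound by one logarithmic factor.

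Theorem 2 shows how much can still be saved. The $H$ tables can be replaced by about $k=H/\max\{\epsilon,1\}$ tables. For a constant number of actions, large $k$ and $S\ge\min\{H,k^2\}$, the space complexity of PAC learning is therefore
$$\tilde\Theta(Sk).$$
At a fixed relative accuracy $\epsilon/H$, the horizon costs only logarithmic factors. The dependence on the inverse relative accuracy is linear, whereas under discounting it is logarithmic.

The upper bound has to meet two demands of the setting of Strehl et al. First, the learner cannot return to a state at will, so it cannot simply resample whatever it has no room to store. Second, it is judged at every timestep, given its past. A policy that is good on average from the start of an epoch does not suffice, because an unlucky history will recur infinitely often.

## 2. Definitions and Notation

An MDP has $S$ states, $A$ actions, transition probabilities $T(s'|s,a)$, and rewards in $[0,1]$ with means $R(s,a)$. None of these depends on time. Write $Tv(s,a)=\sum_{s'}T(s'|s,a)v(s')$. The optimal values with $h$ steps left are given by $V_0=0$ and
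$$Q_h=R+TV_{h-1},\qquad V_h(s)=\max_aQ_h(s,a).$$
Since rewards lie in $[0,1]$,
$$|V_h(s)-V_{h'}(s)|\le|h-h'|.\tag{1}$$
The *gap* of an action is $\Delta_h(s,a)=V_h(s)-Q_h(s,a)\ge0$.

Throughout, $0<\epsilon<H$, $0<\delta<1$ and $k=H/\max\{\epsilon,1\}$. The notation $\tilde O$ hides polylogarithmic factors in $S,A,H,1/\epsilon$ and $1/\delta$.

## 3. Learning in Bounded Space

Following Kakade (2003), we divide one infinite trajectory into *epochs* of $H$ timesteps. The state is not reset between epochs.

A learner *uses $B$ bits* if it carries at most $B$ bits from one timestep to the next. Its actions and memory updates may be arbitrary randomized functions of its memory and the current observations. In the lower bound it is also told the index of the timestep for free.

Consider a timestep in state $s$ with $h$ steps left in the epoch. It is a *mistake* if the learner's expected reward over those $h$ steps, given the past and its current memory, is less than $V_h(s)-\epsilon$.

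**Definition 1** *A learner is* **PAC** *if, on every MDP, with probability at least $1-\delta$, its number of mistakes is at most a fixed polynomial in $S,A,H,1/\epsilon$ and $1/\delta$.*

## 4. A Lower Bound on Space

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $\mu=\min\{k,H/k\}$, and suppose $A\ge2$, $k\ge C$ and $S\ge C\mu$. Suppose that, on every MDP of this size, a learner has positive probability of making only finitely many mistakes. Then it uses at least*
$$cS\min\{k,\ SA/\mu,\ S^2/\mu^2\}$$
*bits. This holds even if mistakes are counted only at the first timestep of each epoch.*

If $S\ge k\mu=\min\{H,k^2\}$, the bound is $\Omega(Sk)$. If $\epsilon\le1$ and $A\le S$, then $\mu=1$ and the bound is $\Omega(\min\{SH,S^2A\})$.

### 4.1. The Construction

The MDP hides a table of signs in its transition probabilities. The time remaining determines which sign matters. Two rings of coprime lengths allow a small number of states to address the whole table.

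Set
$$w=2\lceil10^4H/k\rceil,\quad d=\min\{w,\lceil10^6H/w\rceil\},\quad L=\lfloor S/(10d)\rfloor,$$
together with $n=\lfloor S/2\rfloor$ and $\eta=1/(100H)$. Then $d=O(\mu)$. For large $C$ we have $L\ge1$ and $H\ge10w$.

Let $q$ be the largest power of 2 that is at most $\min\{A/2,L,H/w\}$. Let $p$ be the largest power of 3 that is at most $\min\{L,H/(wq)\}$. Then $p$ and $q$ are coprime, $pq\le H/w$, and
$$D:=npq=\Omega\big(S\min\{k,SA/\mu,S^2/\mu^2\}\big).\tag{2}$$

For each table $\sigma:[n]\times\mathbb Z_p\times\mathbb Z_q\to\{\pm1\}$ we define an MDP $M_\sigma$. To *continue* means to move to a uniformly random query state. All rewards outside the rings are $1/2$.

**Query states.** There are $n$ of these. Their actions are pairs $(l,e)\in\mathbb Z_q\times\{\pm1\}$, and surplus actions are duplicates. In state $i$, action $(l,e)$ has the following outcomes.

- Each $j\in\mathbb Z_p$ is *tried* with probability $\eta$. The agent then moves to a gate $x_j$ if $e=\sigma(i,j,l)$, and continues otherwise.
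- With probability $\eta$, the agent moves to a gate $x'_l$.
- With the remaining probability, it continues.

**Rings.** The first ring consists of the multiples of $w/d$ modulo $pw$. Under every action the position advances by $w/d$ with probability $d/w$, and otherwise stays fixed. Let $\phi(u)=\frac12\min\{u,w-u\}$ on $[0,w]$, and let $\phi=0$ on the rest of the circle. The reward at $u$ is
$$\tfrac12+E\,\phi(\text{next position})-\phi(u)\in[0,1].$$
The second ring is the same, modulo $qw$.

**Gates.** At $x_j$, one action enters the first ring at position $-jw$, and the others continue. At $x'_l$, one action enters the second ring at $-lw$, and the others continue.

This uses at most $n+4Ld\le0.9S$ states. In the remaining states every action continues. Call one of them $s_0$.

### 4.2. Analysis of the Construction

Give a timestep *index* $h$ if $h+2$ steps remain. A query of index $h$ can lead to $h$ steps inside a ring. Put
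$$v(h)=\lfloor h/w\rfloor,\qquad \psi(h)=\tfrac12\operatorname{dist}(h,w\mathbb Z),\qquad \Psi=\sum_{h=0}^{H-3}\psi(h).$$
Each full window of $w$ indices contributes $w^2/8$, so $\Psi\ge Hw/10$.

Write $\sigma(i,v)$ for $\sigma(i,v\bmod p,v\bmod q)$. The agent is *correct at $h$* if at index $h$ it is in a query state $i$ and plays $(v(h)\bmod q,\ \sigma(i,v(h)))$. The *score* of an $H$-step policy started at $s_0$ is
$$\frac1\Psi\sum_h\psi(h)\Pr(\text{correct at }h).$$
Policies here may be randomized and history dependent.

**Lemma 1** *A policy with score at most $0.8$ loses at least $2.4\max\{\epsilon,1\}$ in $M_\sigma$.*

**Proof:** Ring rewards telescope. Entering from $x_j$ with $h$ ring steps left therefore adds $E\phi(X_h-jw)\ge0$ to the baseline return $H/2$, where $X_h=(w/d)\operatorname{Bin}(h,d/w)$. The map $u\mapsto(\phi(u-jw))_j$ is $\frac12$-Lipschitz into $\ell_1$. Hence
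$$\sum_j\big|E\phi(X_h-jw)-\psi(h)\mathbf 1[j\equiv v(h)]\big|\le\tfrac12\sqrt{h(w/d-1)}\le\zeta:=\frac w{2000}.$$
The same bound holds for the second ring.

A correct action reaches each of the two gates matching $v(h)$ with probability $\eta$. Any other action can reach at most one of them. So the policy earns at most $\eta\Psi(1+\text{score})+2\eta H\zeta$ above the baseline.

Now consider the policy that always answers correctly and enters only matching gates. At every index $0\le h\le H-3$ it is in a query state with probability at least $1-2\eta H-(p+1)\eta\ge0.97$. It therefore earns at least $1.94\eta\Psi-2\eta H\zeta$ above the baseline.

Since $4H\zeta\le0.02\Psi$, the difference is at least $0.12\eta\Psi\ge1.2\cdot10^{-4}w\ge2.4\max\{\epsilon,1\}$. □

**Lemma 2** *A fixed policy has score above $0.8$ for at most a fraction $e^{-D/32}$ of the tables.*

**Proof:** Let $\omega$ contain all coins of the policy and the environment. For each timestep it specifies the query state to use if one is needed, and which $j$, if any, is tried.

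Call an entry $(i,j,l)$ *touched* if $\omega$ assigns both $i$ and $j$ to some timestep. Given $\omega$, the trajectory depends only on touched entries. So does the sign $e_h(i)$ that the policy would play if shown query state $i$ at index $h$. Each query state is a fresh uniform draw, so
$$\text{score}\le E_\omega\sum_{h,i}\frac{\psi(h)}{n\Psi}\,\mathbf 1[e_h(i)=\sigma(i,v(h))].$$

The weights in this sum total one. By the Chinese remainder theorem, each entry of $\sigma$ appears in at most $2H/(wpq)$ windows, so its total weight is at most $2.5/D$. The expected weight of the touched entries is thus at most $\eta pH\cdot q\cdot2.5/D\le0.025$.

It follows that $\text{score}\le0.525+E_\omega Z_\omega$, where $Z_\omega$ is the sum over untouched entries with $1/2$ subtracted from each indicator.

Choose $\sigma$ uniformly. Given $\omega$ and the touched entries, $Z_\omega$ is a linear form in independent signs whose squared coefficients total at most $1/D$. Hence $E_\sigma e^{tZ_\omega}\le e^{t^2/(2D)}$. By Jensen's inequality, the same bound holds for $E_\omega Z_\omega$. Therefore $\Pr_\sigma(E_\omega Z_\omega>1/4)\le e^{-D/32}$. □

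**Proof of Theorem 1:** Modify $M_\sigma$ so that each transition is independently replaced, with probability $1/(2H^2)$, by a jump to $s_0$. This changes every $H$-step value by at most $1/2$. By Lemmas 1 and 2, a fixed policy is $\epsilon$-optimal from $s_0$ in at most a fraction $e^{-D/32}$ of the modified MDPs.

In any given epoch, the learner's memory selects one of at most $2^B$ policies. Suppose $2^Be^{-D/32}\le1/2$. Then, for each epoch, at least half of the tables make all these policies fail. Some table does so for infinitely many epochs. Almost surely, infinitely many of those epochs begin with a jump to $s_0$, and each of them begins with a mistake. Hence $B\ge D/32-1$, and (2) completes the proof. □

## 5. Delayed Flow Learning

We now describe the algorithm. It stores *flows*, which are expected visit counts indexed by state, clock and action. Shifting a flow in time preserves its conservation equations. A flow can therefore be averaged over shifts until it is a low-degree trigonometric polynomial in the clock.

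### 5.1. Parameters and Initialization

Set
$$I=2(SH)^6,\quad \Lambda=\ln\frac{12SHI}{\delta},\quad \theta=\frac\epsilon{30\Lambda},\quad b=\Big\lfloor\frac\theta{100}\Big\rfloor,\quad \lambda=\frac\theta{100SH},$$
$$\xi=\frac{\min\{\theta,1\}^2}{10^4SH^2},\quad \alpha=\frac{c_0\,\xi\min\{\theta,1\}}{H^4},\quad \beta=\frac\alpha{16H},\quad \gamma=1-\frac1{4H},$$
where $c_0$ is a small absolute constant. A batch size $m$ is fixed in Section 6.2.1.

Let $J=\lceil4H/(b+1)\rceil$ and $\ell=\lceil\log_4(24H^2/\xi)\rceil$. On the integers in $(-2H,2H]$, define the probability distribution
$$K(u)\ \propto\ \left(\frac{\sin(\pi Ju/4H)}{J\sin(\pi u/4H)}\right)^{2\ell}.$$
This is a trigonometric polynomial of period $4H$ and degree $\ell(J-1)=\tilde O(k)$. The ratio equals one at $u=0$ and has absolute value at most $1/2$ for $|u|>b$. Let $K_0$ be $K$ with its mass outside $[-b,b]$ moved to zero. Then
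$$\|K-K_0\|_1\le8H4^{-\ell}\le\xi/(3H).\tag{3}$$

Each state has a flag saying whether it is *certified*. Initially no state is certified and no flow is stored.

### 5.2. Stored Flows

Clocks take values in $Y=\{b+1,\dots,H+b\}$. A *source* is a pair $(s,t)$, where $t\le H$ is a positive multiple of $b+1$. For a distribution $\rho$ on sources, put $\nu(z,y)=\sum_t\rho(z,t)K_0(y-t)$.

An *ideal flow* for $\rho$ is an array $f^\circ(z,y,a)\ge0$, vanishing for $y\notin Y$, such that
$$\sum_af^\circ(z,y,a)=\nu(z,y)+\sum_{z',a}f^\circ(z',y+1,a)\,T(z|z',a)\quad(y\in Y),\tag{4}$$
$$\sum_{z,y,a}f^\circ(z,y,a)\,\Delta_y(z,a)\le2b+\xi.\tag{5}$$
By (4), its total mass is at most $H$.

A *slot* stores one trigonometric polynomial in $y$, of the degree above, for each pair $(z,a)$. It is *valid for $\rho$* if its values on $Y$ are within $\xi$, in $\ell_1$, of an ideal flow for $\rho$. We write $f$ for the positive part of these values, which is also within $\xi$.

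Slots are arranged as a binary counter. A new slot has level 0 and is built for a single source. Whenever two slots have the same level, they are replaced by their average, one level higher. Averaging preserves validity for the averaged distribution $\rho$. That distribution is used only in the analysis.

### 5.3. The Acting Rule

Fix a slot and a state $z$. Lay the masses $f(z,y,a)$ end to end along an interval, in order of increasing $y$, so that every point has a label $(y,a)$. Cut the interval from the left into *cells* of length $\lambda$. The last cell may be shorter.

The slot's *free chain* moves from $(z,y)$ as follows.

1. Choose a uniform point with clock $y$. If there is none, or if it lies in the first cell, the chain is *blocked* and ends.
2. Call the preceding cell the *target*. Choose a uniform point in the target, and let $(y',a)$ be its label. The *drift* of the step is $y-y'\ge0$.
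3. Play $a$, observe $z'$, and move to $(z',y'-1)$. End if the clock is now $b$.

Some cells will be *marked*. The *risk* of $(z,y)$ is the expectation, for the free chain started there, of
$$\mathbf 1[\text{blocked}]+\#\{\text{marked targets}\}+(\text{total drift})/\theta.$$
It is zero for $y\le b$. The risk of a source $(s,t)$ is the expected risk of $(s,t+U)$ with $U\sim K_0$.

A certified state holds a pointer to a slot for each of its sources. To *restart* in state $z$ with $h$ steps left, the learner rounds $h$ down to a multiple $t$ of $b+1$. It selects the slot for $(z,t)$ and draws the clock $y=t+U$.

It then makes a *run* of the free chain. It restarts, without playing the proposed action, if the chain is blocked, if the target is marked, or if the run's total drift would exceed $\theta$. If $t=0$ or the clock is at most $b$, it *idles*, meaning that it plays arbitrarily for the rest of the epoch. It also plays arbitrarily if restarts would continue forever, which the analysis excludes with high probability.

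### 5.4. Exploration Rounds

In uncertified states the learner explores, using a version of Delayed Q-learning. Exploration is divided into *rounds*. Each round starts with $W(z,a)=1$ for all pairs. Write $u(z)=\max_aW(z,a)$.

An exploring step plays greedily for $W$ and records $u(z')$ at the next state $z'$. After each batch of $m$ records for a pair, the learner computes $\gamma\cdot(\text{batch mean})+\beta$ and rounds it up to a multiple of $\beta$. It lowers $W(z,a)$ to this number if the number is smaller. A pair is *open* until its first batch is complete.

Each round ends with a state as its *label*, as specified in Algorithm 1. It also defines a model $(\hat R,\hat T)$: for each pair, sum the rewards and the transition indicators in its first batch, and divide by $m$. Rows of open pairs sum to less than one.

This model is never stored. For vectors fixed before the round, however, the products $\hat Tv$, $\hat R+\hat Tv$ and $x\hat T$ can be accumulated in $O(SA)$ numbers each.

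### 5.5. Audits

A *phase* consists of $3SH^2$ rounds. At its start, the learner chooses a uniformly random state $s$ to *audit*. The audit advances using rounds labeled $s$, and discards the products from all other rounds.

The audit has no effect on behavior during the phase. If it receives at least $3H^2$ rounds, its result is *published* when the phase ends. There are three possible results.

1. **Mark.** If the cells of $s$ have not been processed in some slots, process them. For a full cell $c$, let $g(c)$ be the mean of $\Delta_y(s,a)$ over its points. Compute an estimate $\hat g(c)$, and mark $c$ if a fresh uniform coin $U_c\in[0,1]$ satisfies $U_c\le(\hat g(c)+\xi)/\theta$. Revoke all certificates.
2. **Certify.** Otherwise, estimate the risk of every source $(s,t)$ in every slot. If each source has a slot with estimate at most $3/8$, store these pointers and certify $s$.
3. **Insert.** Otherwise, build a slot for one failing source and add it to the counter. Revoke all certificates. Surviving slots keep their marks, and the newly formed slot is unprocessed.

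Lemma 4 explains how these quantities are computed.

### 5.6. Implementation

**Algorithm 1** Delayed Flow Learning

```
exploring ← false
at each timestep, in state z:
    if not exploring and z is not certified:
        if u(z) ≤ α:
            end the round with label z
            if the phase is complete:
                publish the audit if it succeeded; begin a new phase
            begin a new round
        exploring ← true
    if exploring:
        play argmax_a W(z,a) and observe z'
        update W and the audit's sums
        if u(z') ≤ α: exploring ← false
    else:
        restart if an epoch or a stretch of exploration has just ended
        act as in Section 5.3
```

### 5.7. Discussion

Smoothing makes the sum of gaps small on average, but leaves histories along which it is large. Marks interrupt those histories. Because each cell holds a fixed amount of flow, few marks are needed. Stepping to the *preceding* cell ensures that no target is used twice, so each step of a bad history faces an independent coin.

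Audits are kept from influencing behavior because there are no resets. Exploring on behalf of one state could carry the learner away from that state every time. With a hidden audit, the trajectory cannot depend on which state is being worked on.

## 6. Analysis

**Theorem 2** *Delayed Flow Learning uses $\tilde O(SAk)$ bits. On every MDP, with probability at least $1-\delta$, it makes at most $\operatorname{poly}(S,A,H,1/\epsilon,\ln(1/\delta))$ mistakes.*

### 6.1. Space Complexity

We cap the level of a slot at $8\ln(SH)$, and the number of marks in a slot at
$$M_{\max}=\frac{2(2b+7H\xi)}{\lambda\theta}+\Lambda.$$
Anything beyond a cap is discarded. Lemmas 5 and 7 show that, with high probability, no published result is affected.

If $b=0$, then $M_{\max}\le1+\Lambda$. Otherwise $M_{\max}=O(SH/\theta+\Lambda)=\tilde O(Sk)$.

There are logarithmically many slots, each with $\tilde O(SAk)$ coefficients. Exact averaging adds one bit per coefficient per level. Pointers take $\tilde O(Sk)$ bits, exploration takes $\tilde O(SA)$, and Lemma 4 bounds the audit. The total is $\tilde O(SAk)$.

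### 6.2. Sample Complexity

For a round, put
$$e(z,a)=|\hat R(z,a)-R(z,a)|+\|\hat T(\cdot|z,a)-T(\cdot|z,a)\|_1\le3.$$
Call the round *accurate* if $e\le\alpha$ on all pairs that are not open, and every batch mean is at least the mean of its records' conditional expectations minus $\beta$.

**Lemma 3** *A round contains at most $2mSA/\beta$ exploring steps. If an accurate round has label $s$, then every policy started at $s$ satisfies $E\,e(z_j,a_j)\le7\alpha$ for $0\le j<2H$.*

**Proof:** For an exploring step from $z$ to $z'$, let $u$ and $u^+$ be the values before and after the update. Then
$$u(z)-\gamma u(z')=(1-\gamma)u(z)+\gamma[u(z)-u^+(z')]-\gamma[u(z')-u^+(z')].$$
Sum this over the first $N$ exploring steps of the round.

The first term is at least $(1-\gamma)\alpha=4\beta$ at each step. The second telescopes to a nonnegative number on each completed stretch of exploration, and to at least $-1$ on an unfinished one. The brackets in the third total at most $S$. The sum is therefore at least $4\beta N-S-1$.

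Now group the steps by batch, using $u(z)=W(z,a)$. A complete batch contributes at most $2m\beta$ plus $m$ times the resulting decrease in $W(z,a)$. An incomplete batch contributes at most $m$. So the sum is at most $2\beta N+2mSA$, which proves the first claim.

Since $u$ never increases, accuracy gives $u(z)\ge\gamma Tu(z,a)$ at the end of the round for every pair that is not open. Also, $u(z)=1$ if $z$ has an open action. Thus, under any policy, $\gamma^ju(z_j)$ is a supermartingale until such a state is reached. The probability of reaching one within $2H$ steps is at most $u(s)\gamma^{-2H}\le2\alpha$. Hence $E\,e\le\alpha+3\cdot2\alpha$. □

**Lemma 4** *An audit of $s$ needs at most $3H^2$ rounds labeled $s$, and $\tilde O(SAk)$ bits. If these rounds are accurate, its estimates of cell gaps and risks have error at most $\xi$, and any slot it builds is valid.*

**Proof:** Use fixed-point numbers of logarithmic length, so that rounding adds at most $\alpha$ to the error of each vector operation. Errors are measured in the maximum norm for values and in $\ell_1$ for flows.

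*Gaps.* Compute $\hat Q_h=\hat R+\hat T\hat V_{h-1}$ for $h=1,\dots,2H$, using one round per iteration and keeping only the latest table. For $h+j\le2H$, define
$$E_{h,j}=\sup_\pi E_s^\pi\max_a|\hat Q_h-Q_h|(z_j,a).$$
The expectation is over a fresh trajectory, with the estimates held fixed. Apply Lemma 3 to the policy that plays the maximizing action at step $j$. Since $0\le\hat V\le2H$, we get
$$E_{h,j}\le15H\alpha+E_{h-1,j+1},\qquad\text{so}\qquad E_{h,j}\le30H^2\alpha.\tag{6}$$
Gaps at $s$ thus have error at most $60H^2\alpha$. They are produced in order of increasing clock, so each $\hat g(c)$ can be accumulated and used as soon as its cell is complete.

*Risks.* Process clocks in increasing order, treating all slots in parallel. From the risks at clock $y-1$, one round gives the continuation value of every label $(y,a)$ at every state. Scan the points with clock $y$ from left to right. For each state, keep the mean clock and mean continuation value of the last completed cell, and partial sums for the current cell. These determine the risks at clock $y$. The risks of the $\tilde O(k)$ sources at $s$ are accumulated along the way.

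The computed risks are $O(H+H^2/\theta)$. Unroll their error along the true free chain, which takes at most $H$ steps. Each step uses one of $H$ round models, so by Lemma 3 its expected model error is at most $7H\alpha$. The total error is $O(H^4\alpha/\min\{\theta,1\})$.

*A slot for $(s,t)$.* Begin with unit mass at $s$. For $h=t,\dots,1$, recompute $\hat Q_h$ from scratch and assign the mass at each state to a greedy action. Call the result $\hat x(z,h,a)$. Add $\hat x(z,h,a)K(\cdot-h)$ to the polynomial for $(z,a)$, and use one more round to move the mass forward. This takes at most $H(H+1)$ rounds.

The greedy choices define a $t$-step policy $\pi$. Let $x$ be its true occupancy. By (6), $\pi$ loses at most $60H^3\alpha\le\xi$. The identity
$$\hat x\hat T-xT=(\hat x-x)\hat T+x(\hat T-T)$$
and Lemma 3 give $\|\hat x-x\|_1\le8H^2\alpha$. Together with (3), this puts the stored array within $\xi$ of
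$$f^\circ(z,y,a)=\sum_hK_0(y-h)\,x(z,h,a),\qquad y\in Y.$$

This is the occupancy obtained by drawing $U\sim K_0$, starting a clock at $t+U$, and following $\pi$ while the clock exceeds $b$. It therefore satisfies (4).

If any step is taken, the process omits only the last $b-U$ steps of $\pi$. Its gaps telescope, and by (1) their expected sum is at most
$$V_{t+U}(s)-\big(V_t(s)-\xi-(b-U)\big)\le2b+\xi.$$
This is (5). All the error bounds above suffice when $c_0$ is small enough. □

Whether an audit is published does not depend on its marking coins. We may therefore regard the coins used in published audits as drawn when the slot is created. Define
$$M^-=\{c:U_c\le g(c)/\theta\},\qquad M^+=\{c:U_c\le(g(c)+2\xi)/\theta\}.$$
With accurate rounds, all marks lie in $M^+$. At processed states, all cells of $M^-$ are marked, provided $|M^+|\le M_{\max}$.

**Lemma 5** *With probability at least $1-\delta/(4I)$, a valid slot has both of the following properties.*

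*(a) $|M^+|\le M_{\max}$.*

*(b) From every $(z,y)$, the expected sum of $g(c)$ over the free chain's targets, before its first target in $M^-$, is at most $2\theta\Lambda$.*

**Proof:** Gaps are at most $2H$, so validity gives $\lambda\sum_cg(c)\le2b+3H\xi$. There are at most $2H/\lambda$ full cells. Hence $E|M^+|\le(2b+7H\xi)/(\lambda\theta)$. Independence gives $Ee^{|M^+|}\le e^{2E|M^+|}$, so (a) fails with probability at most $e^{-\Lambda}$.

For (b), we first show that no target repeats. Suppose the chain uses a point with clock $y'$ in cell $c$ of state $z$. Any later visit to $z$ has a smaller clock. Its first point therefore lies in $c$ or further left, and its target lies strictly left of $c$.

The free chain does not depend on the coins. Fix one of its paths, and let $X$ be the sum in (b) along that path. The event $X>x$ requires the shortest prefix with sum above $x$ to avoid $M^-$. The targets are distinct, so this has probability at most $e^{-x/\theta}$. Thus $Ee^{X/(2\theta)}\le2$.

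By Jensen's inequality, the same bound holds with $X$ replaced by its mean over paths. That mean exceeds $2\theta\Lambda$ with probability at most $2e^{-\Lambda}$. A union bound over the $SH$ starting points gives total failure probability at most $3SHe^{-\Lambda}=\delta/(4I)$. □

Call a valid slot *sound* if it satisfies (a) and (b).

**Lemma 6** *In a sound slot with all of $M^+$ marked, the sources of risk at most $1/4$ have $\rho$-probability at least $1/2$.*

**Proof:** Put $\bar f(z,y)=\sum_af(z,y,a)$, and let $P$ be the substochastic transition matrix of the free chain.

Starting from the measure $\bar f$, step 1 produces length measure on each state's interval. Step 2 spreads mass at most $\lambda$ uniformly over each target, so the resulting measure on labels is at most $f$. By (4) and validity,
$$\nu+\bar fP\le\bar f+r,\qquad r\ge0,\quad\|r\|_1\le2\xi.$$
The clock strictly decreases, so $P^H=0$. The occupancy from $\nu$ therefore satisfies
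$$\sum_{j<H}\nu P^j\le\bar f+\sum_{j<H}rP^j.$$

The last sum has mass at most $2H\xi$. It contributes at most $2H\xi(1+H/\theta)\le0.001$ to the mean risk. Under $\bar f$, blocking contributes at most $S\lambda\le0.001$, and marks contribute at most $\lambda M_{\max}\le0.05$.

A step's drift is at most the range of clocks in two adjacent cells. These ranges total at most $2H$ at each state, so drift contributes at most $2SH\lambda/\theta=0.02$.

The mean risk is below $1/8$, and Markov's inequality completes the proof. □

**Lemma 7** *While rounds are accurate and stored slots are sound, no level exceeds $8\ln(SH)$ and there are fewer than $I$ insertions. There are at most $F=(I+1)(S+1)^2$ publications.*

**Proof:** Consider merging an older slot, with distribution $\rho'$, and a newer one, with distribution $\rho''$. Every source of $\rho''$ was inserted while the older slot was stored. Its estimated risk there exceeded $3/8$, so its true risk exceeded $1/4$. Marking all of $M^+$ can only increase that risk.

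By Lemma 6, $\rho'$ and $\rho''$ are at total variation distance at least $1/2$. Each is at distance at least $1/4$ from their average $\rho$. Pinsker's inequality gives
$$\operatorname{Ent}(\rho)-\frac{\operatorname{Ent}(\rho')+\operatorname{Ent}(\rho'')}2=\frac{\operatorname{KL}(\rho'\|\rho)+\operatorname{KL}(\rho''\|\rho)}2\ge\frac18.$$
A slot of level $i$ thus has entropy at least $i/8$. There are at most $SH$ sources, so $i\le8\ln(SH)$. The counter therefore receives fewer than $2^{8\ln(SH)+1}\le I$ insertions.

Between insertions there are at most $S$ publications of marks. Between revocations there are at most $S$ certifications. □

**Lemma 8** *Suppose past rounds were accurate and the stored slots are sound. A timestep is not a mistake if the conditional probability of an exploring step in the rest of its epoch is at most $\epsilon/(2H)$.*

**Proof:** Follow the learner until it explores, idles or finishes the epoch. The published data do not change during this time. Within any run, the number of steps left $h$ and the clock $y$ satisfy
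$$-b\le h-y\le2b+\theta.\tag{7}$$
By (1), each played step satisfies
$$V_y(z)\le(y-y')+\Delta_{y'}(z,a)+R(z,a)+TV_{y'-1}(z,a).$$

Consider a run, or the remainder of one, that goes from $(z_0,h_0)$ to $(z_1,h_1)$. Its drift totals at most $\theta$. It acts only in certified states, which have been processed, so it stops before using a target in $M^-$. By Lemma 5(b), its expected gaps total at most $2\theta\Lambda$. Summing the last inequality, and applying (1) and (7) at both ends, gives
$$V_{h_0}(z_0)-E[\text{reward}+V_{h_1}(z_1)]\le3b+2\theta+2\theta\Lambda.$$

Every pointer has true risk at most $1/2$ under the current marks. Risk bounds the probability that a fresh run ends in a restart, by Markov's inequality for the drift. The expected number of runs, including the present one, is therefore at most 3.

By (7), idling loses at most $3b+\theta$. Exploring loses at most $H$ and occurs with probability at most $\epsilon/(2H)$. The total loss is at most
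$$3(3b+2\theta+2\theta\Lambda)+3b+\theta+\epsilon/2\le14\theta\Lambda+\epsilon/2<\epsilon.\qquad\square$$

#### 6.2.1. Proof of the Upper Bound

**Proof of Theorem 2:** Section 6.1 gives the space bound. Set
$$N_{\rm ph}=(F+1)\lceil S\ln(4(F+1)/\delta)\rceil.$$
We allow four sources of failure, each of probability at most $\delta/4$.

*Accuracy.* The first $N_{\rm ph}$ phases contain at most $3SH^2N_{\rm ph}$ rounds. By Lemma 3, each has at most $2SA/\beta$ complete batches. Neither number depends on $m$. Apply Azuma's inequality to the batch means, and Hoeffding's inequality to the rewards and to all subsets of next states. A choice $m=\tilde O(S/\beta^2)$ makes all these rounds accurate, except with probability $\delta/4$.

*Soundness.* By Lemma 5, all valid slots among the first $I$ stored are sound, except with probability $\delta/4$. Lemmas 4 and 7 then limit these phases to $F$ publications.

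*Progress.* In a completed phase, some label occurs at least $3H^2$ times, and every label is an uncertified state. The audited state is independent of the labels and of whether the phase is completed. A completed phase therefore publishes with conditional probability at least $1/S$.

Divide the first $N_{\rm ph}$ phases into $F+1$ equal blocks. Except with probability $\delta/4$, every completed block contains a publication. Hence fewer than $N_{\rm ph}$ phases are ever completed. The total number of exploring steps is at most
$$N=3SH^2N_{\rm ph}\cdot2mSA/\beta.$$

*Mistakes.* Flag an epoch at the first timestep, if any, at which the conditional probability of exploring before the epoch ends exceeds $\epsilon/(2H)$. Given the past at that time, the epoch contains an exploring step with at least this probability. At most $N$ epochs contain one. By the Chernoff bound for conditional Bernoulli trials, there are
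$$O\big((H/\epsilon)(N+\ln(4/\delta))\big)$$
flagged epochs, except with probability $\delta/4$.

By Lemma 8, every mistake lies in a flagged epoch. Multiplying by $H$ gives a polynomial bound. □

## 7. Related Work

The definition of model-free learning, the single-thread setting and the batched optimistic updates of Section 5.4 are taken from Strehl et al. (2006). For discounted MDPs, Zhang et al. (2021) improved their sample bound. Chen et al. (2026) obtain near-optimal sample bounds in $\tilde O(SA)$ space for discounted and average-reward problems with a generative model. Theorem 1 shows that this amount of space cannot suffice for acting under a hard horizon.

Finite-horizon Q-learning algorithms use $O(SAH)$ numbers (Jin et al., 2018; Li et al., 2021). They allow transitions to change with time, so their tables are smaller than the corresponding model. For time-independent transitions, $R_{\max}$ (Brafman & Tennenholtz, 2002; Kakade, 2003) needs to retain only $\tilde O(S^2A)$ bits. Our $\Omega(S^2A)$ bound is therefore tight up to logarithms. Wang et al. (2020) cover near-optimal policies by discretizing models. Zhang et al. (2022) use stationary policies to explore over long horizons. Both works concern sample complexity.

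Chatterjee and Ibsen-Jensen (2012) bound the counter memory of finite-horizon strategies in a known MDP, without charging for the table of actions. They also use coprime cycles, to force long periods. Our ring rewards are potential-based shaping rewards (Ng et al., 1999).

Several tools in the algorithm are classical. Recovering a Markov policy from occupancies goes back to Derman and Strauch (1966), and $K$ is a generalized Jackson kernel. The binary counter is the method of Bentley and Saxe (1980). Skitsas et al. (2022) trade time for space in finite-horizon value iteration with a known model.

Another way to shorten a clock is to replace the deadline by a sum of memoryless stages, as in Carr (1998). A sum of $j$ exponential stages has standard deviation $H/\sqrt j$, so that approach calls for about $(H/\epsilon)^2$ tables.

## 8. Conclusion

Model-free PAC learning is possible under discounting and impossible under a hard horizon. With a constant number of actions and sufficiently many states, hard-horizon learning requires $\tilde\Theta(SH/\max\{\epsilon,1\})$ bits. This much suffices even without resets and with a guarantee at every timestep.

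Two gaps remain. Theorems 1 and 2 differ by a factor of $A$ when the state space is large. Also, the sample bound of Theorem 2 is far from linear in $SA$, and we have not bounded computation per timestep. We do not know whether optimal space is compatible with the sample and time efficiency of Delayed Q-learning.
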